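# Optimal Approximation of Graph Spectral Entropy via Randomized Tight Wavelet Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph spectral entropy measures how evenly a node feature spreads over the Laplacian spectrum. Gao et al. (2023) approximate it by the entropy of $M$ tight wavelet energies, with an error bound that is at least $\log(N/M)$ on every $N$-node graph. We determine the smallest error attainable from $M$ tight-frame energies, uniformly over an unknown $d$-dimensional feature space. On every graph with $N/M$ above an absolute constant, this error is of order
$$\log\mu+\min\Big\{\sqrt{d/M}+d/M,\ \log(N/M)\Big\},$$
where $\mu$ is the largest eigenvalue multiplicity. For a simple spectrum, $O(d/\varepsilon^2)$ kernels therefore give error $\varepsilon$ regardless of the size of the graph, whereas wavelet entropy needs $e^{-\varepsilon}N$. The estimator is a rescaled median of the energies of a random tight frame. The matching lower bounds hold for all frames and all estimators. We also give a polynomial implementation that uses no eigendecomposition.

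## 1 Introduction

Graph autoencoders tend to push the energy of their features into a narrow part of the spectrum, which hurts the reconstruction of missing attributes. The MEGAE model of Gao et al. (2023) counters this by rewarding high graph spectral entropy $\xi_s$. To avoid diagonalizing the Laplacian, it uses the entropy $\xi_w$ of the energies of $M$ tight wavelet kernels. Their main theoretical result is
$$|\xi_s-\xi_w|\le e(\hat g,\lambda):=\max\{\log C_{\max},\log R_{\max}\}.\tag{1}$$
Here $C_{\max}$ is the largest number of eigenvalues covered by one kernel, and $R_{\max}$ is the largest number of kernels active at one eigenvalue.

Every eigenvalue must be covered, so $C_{\max}\ge N/M$. Since $0\le\xi_s\le\log N$, bound (1) says little when a small filter bank is applied to a large graph. This leads to the question we answer: *how accurately can $M$ wavelet energies determine the graph spectral entropy?*

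A regularizer must be accurate on many features at once, because training chooses the features after the frame is fixed. For example, the outputs of a linear layer range over the column space of the attribute matrix. We therefore ask for accuracy on an entire $d$-dimensional subspace that is unknown when the frame is drawn. The case $d=N$ is the setting of (1).

**Contributions.**

- We find the optimal error, up to absolute constants, for every graph, every $d$, and every $M\ge2$ up to a constant fraction of $N$ (Theorem 4.1).
- We compress any tight frame to $M$ kernels while retaining its wavelet entropy to within $O(\sqrt{d/M}+d/M)$. On simple spectra, this replaces the $\log(N/M)$ of (1) by a quantity independent of $N$.
- We prove that both terms are necessary, and we quantify the polynomial degree needed to avoid eigendecomposition.

## 2 Related Work

**Entropy under Filtering.** The closest work is that of Gao et al. (2023), who use the tight graph frames of Shuman et al. (2015). A tight frame acts on the spectral energy distribution as a channel. Holevo's (2010) entropy-gain inequality therefore gives $\xi_s-\xi_w\le\log\max_m\operatorname{tr}\hat g_m(L)^2$. This refines one side of (1), but is still at least $\log(N/M)$. We know of no later result that changes the order of (1).

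**Linear Sketches.** Clifford and Cosma (2013) estimate the entropy of one fixed distribution from $O(\varepsilon^{-2}\log(1/\delta))$ maximally skewed stable projections. Our kernels are built from their projections, and the case $d=1$ of Proposition 4.2(a) is essentially their result. Jayaram and Woodruff (2019) prove an $\Omega(\varepsilon^{-2})$ lower bound for streaming entropy, which counts bits rather than real measurements.

Median estimators for stable sketches go back to Indyk (2006). For the $\ell_1$ norm on a subspace, Backurs et al. (2016) use $O(d\varepsilon^{-2}\log(d/\varepsilon))$ measurements, and Li, Wang and Woodruff (2020) show that $\widetilde\Omega(d/\varepsilon^2)$ are needed. Our bounds concern entropy, have no logarithmic gaps, and also cover $M<d$.

**Proof Techniques.** Appendix B combines Gaussian perturbation, as used in PAC-Bayesian arguments (Oliveira 2016), with the near-additivity of entropy familiar from Kalton and Peck (1979). Appendix C applies hypercontractivity to random subspaces, an idea used by Klartag and Regev (2011). Appendix D uses the leave-one-out argument for sampled convex programs (Calafiore and Campi 2005). Appendix E uses the Jackson kernel (Weiße et al. 2006) and the guessing bound of Massey (1994).

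## 3 Preliminary

We recall the two entropies in Sections 3.1 and 3.2 and state the problem in Section 3.3. Logarithms are natural, $H$ is Shannon entropy, and $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Graph Spectral Entropy

Let $L=U\Lambda U^T$ be the normalized Laplacian of a graph on $N\ge2$ nodes, with eigenvalues $\lambda_1,\dots,\lambda_N\in[0,2]$ and a fixed orthonormal eigenbasis $U$. Let $\mu$ be the largest multiplicity of an eigenvalue.

**Definition 3.1 (Graph Spectral Entropy).** For $x\neq0$, put $\hat x=U^Tx$ and $p_i(x)=\hat x_i^2/\|x\|^2$. Then $\xi_s(x)=H(p(x))$.

### 3.2 Wavelet Entropy

As in Gao et al., kernels $\hat g=\{\hat g_1,\dots,\hat g_M\}$ form a *tight frame* if $\sum_m\hat g_m(\lambda_i)^2=1$ for every $i$.

**Definition 3.2 (Wavelet Entropy).** The normalized wavelet energies of $x\ne0$ are
$$q_m(x)=\frac{\|\hat g_m(L)x\|^2}{\|x\|^2}=\sum_i\hat g_m(\lambda_i)^2p_i(x),$$
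and its wavelet entropy is $\xi_w(x,\hat g)=H(q(x))$.

### 3.3 Problem Formulation

An *$M$-kernel scheme* is a random pair $(\hat g,\mathcal D)$, where $\hat g$ is a tight frame with $M$ kernels and $\mathcal D:\mathbb R^M\to\mathbb R$ is a Borel function, called the *readout*. The law of the pair may depend on $L$, but not on the features. Its error on a subspace $V\subseteq\mathbb R^N$ is
$$\operatorname{err}(V)=\sup_{x\in V\setminus\{0\}}|\mathcal D(q(x))-\xi_s(x)|.$$
We work with completed probability spaces, so this supremum is measurable.

**Definition 3.3 (Optimal Error).** A scheme is *$(d,\varepsilon,\delta)$-accurate* if $\Pr[\operatorname{err}(V)\le\varepsilon]\ge1-\delta$ for every $V$ of dimension at most $d$. We write $\varepsilon^*(L,M,d)$ for the infimum of the $\varepsilon$ for which a $(d,\varepsilon,1/3)$-accurate $M$-kernel scheme exists.

Bound (1) concerns deterministic schemes with $\mathcal D=H$.

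## 4 Approximating Graph Spectral Entropy

We first state the optimal error, then describe the estimator and the lower bounds. All proofs are in the Technical Appendix.

### 4.1 The Optimal Error

**Theorem 4.1 (Optimal approximation of graph spectral entropy).** There are absolute constants $c,C,C_0>0$ such that, for every graph, every $M\ge2$ with $N\ge C_0M$, and every $1\le d\le N$,
$$c\,\Psi\le\varepsilon^*(L,M,d)\le C\,\Psi,\qquad \Psi=\log\mu+\min\left\{\sqrt{\frac dM}+\frac dM,\ \log\frac NM\right\}.$$
Moreover, $\varepsilon^*(L,M,d)\le\frac12e(\hat g,\lambda)$ for every tight frame $\hat g$ with $M$ kernels.

The proof is assembled in Appendix G. For a simple spectrum there are three regimes.

| Feature dimension | Bound (1) | Optimal error |
|---|---|---|
| $d\le M$ | $\ge\log(N/M)$ | $\Theta(\sqrt{d/M})$ |
| $M\le d\le M\log(N/M)$ | $\ge\log(N/M)$ | $\Theta(d/M)$ |
| $d\ge M\log(N/M)$ | $\ge\log(N/M)$ | $\Theta(\log(N/M))$ |

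### 4.2 The Proposed Estimator

**Stable weights.** Let $S$ be the maximally skewed $1$-stable variable with $\mathbb Ee^{-tS}=t^t$ for $t>0$. It has a continuous, strictly positive density on $\mathbb R$ (Zolotarev 1986). Let $s_0$ be its median. For independent copies $S_j$ and a probability vector $r$, Lemma 2.2 of Clifford and Cosma (2013), with the sign reversed, states that
$$\sum_jr_jS_j\ \overset{\mathrm{law}}{=}\ S+H(r).\tag{2}$$

**Kernels.** Start from any tight frame $f=\{f_1,\dots,f_J\}$, with $J$ arbitrarily large. Draw independent copies $S_{mj}$ of $S$ for $m<M$ and $j\le J$. Put
$$a=\min_{m,j}S_{mj},\qquad b=1+\max_j\sum_{m<M}(S_{mj}-a),$$
and define nonnegative kernels by
$$\hat g_m^2=\sum_j\frac{S_{mj}-a}{b}f_j^2\quad(m<M),\qquad \hat g_M^2=\sum_j\Big(1-\sum_{m<M}\frac{S_{mj}-a}{b}\Big)f_j^2.\tag{3}$$
All coefficients are nonnegative and $\sum_m\hat g_m^2=\sum_jf_j^2$. Thus $\hat g$ is a tight frame for every draw.

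**Readout.** Writing $\operatorname{med}$ for the $\lceil n/2\rceil$-th smallest of $n$ numbers, set
$$\mathcal D(q)=b\cdot\operatorname{med}(q_1,\dots,q_{M-1})+a-s_0.\tag{4}$$

**Proposition 4.2 (Compression of a tight frame).** Let $M\ge2$ and $\dim V\le d$. For the scheme (3)–(4), put $\mathcal E=\sup_{x\in V\setminus\{0\}}|\mathcal D(q(x))-\xi_w(x,f)|$.

(a) If $M\ge C(d+\log(1/\delta))$, then $\mathcal E\le C\sqrt{(d+\log(1/\delta))/M}$ with probability at least $1-\delta$.

(b) For all $M$ and $d$, we have $\mathcal E\le C(1+d/M)$ with probability at least $2/3$.

Appendix B gives the proof. Neither bound involves $N$ or $J$, so $f$ may be fine enough to separate all distinct eigenvalues.

### 4.3 Lower Bounds

The two terms have different causes. The square root comes from small changes of the spectral distribution that leave all energies unchanged.

**Proposition 4.3 (Low feature dimension).** Let $N\ge C_0M$ and $0<\delta\le1/3$. Every $(d,\varepsilon,\delta)$-accurate $M$-kernel scheme satisfies
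$$\varepsilon\ge c\min\Big\{1,\sqrt{(d+\log(1/\delta))/M}\Big\}.$$

The linear term comes from feature spaces that contain spectral supports of many different sizes.

**Proposition 4.4 (High feature dimension).** There is an absolute constant $C_1$ such that, if $\omega=\min\{d/M,\log(N/M)\}\ge C_1$, then $\varepsilon^*(L,M,d)\ge c\,\omega$. This holds even if the readout is told $V$.

These are proved in Appendices C and D. Proposition 4.3 also determines the number of kernels needed for a small error.

**Corollary 4.5 (Number of kernels).** Suppose that $\mu=1$, $0<\varepsilon\le c$ and $0<\delta\le1/3$. The least number of kernels in a $(d,\varepsilon,\delta)$-accurate scheme is
$$\Theta\Big(\min\Big\{N,\ \frac{d+\log(1/\delta)}{\varepsilon^2}\Big\}\Big).$$

### 4.4 Computation without Eigendecomposition

Let $\Delta=\min_{i\ne j}|\lambda_i-\lambda_j|$. Let $\nu_K$ be the largest number of eigenvalues, with multiplicity, in a closed interval of length $1/K$. Put $\varphi(u)=(1+u)\log(1+u)-u\log u$, with $\varphi(\infty)=\infty$.

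**Proposition 4.6 (Polynomial kernels).** For each integer $K\ge1$ there are a number $c_K$ and a tight frame $f$, both independent of the graph, such that every $f_j^2$ is a polynomial of degree at most $K$ and, for every graph and every $x\neq0$,
$$|\xi_w(x,f)-c_K-\xi_s(x)|\le\beta_K:=\frac1K+\min\Big\{\varphi\Big(\frac{40}{K\Delta}\Big),\ 6+\log\nu_K\Big\}.$$

The frame is constructed in Appendix E. Apply (3) to it and subtract $c_K$ from (4). With probability at least $2/3$, the resulting scheme has
$$\operatorname{err}(V)\le\beta_K+C\big(\sqrt{d/M}+d/M\big).$$
Each $\hat g_m^2$ is a polynomial of degree at most $K$, so all $M$ energies $x^T\hat g_m(L)^2x$ are obtained from $K$ multiplications by $L$. For a simple spectrum and $\varepsilon\le1/2$, a degree $K=O(\Delta^{-1}\varepsilon^{-1}\log(1/\varepsilon))$ makes $\beta_K\le\varepsilon$.

## 5 Necessity of Readout, Randomization and Degree

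Our estimator replaces the readout $H$, draws its frame at random, and uses kernels of high degree. Each change is needed.

**Proposition 5.1 (Barriers).** The following hold on every graph.

(a) There is a vector $x$ with $\xi_s(x)-\xi_w(x,\hat g)\ge\log(N/M)$ for every tight frame with $M$ kernels.

(b) Every deterministic scheme has error at least $\frac12\log(N/M)$ on some line. Hence $\varepsilon^*(L,M,N)\ge\frac12\log(N/M)$. Equality holds if $\mu=1$ and $M$ divides $N$.

(c) If all squared kernels of a $(1,\varepsilon,1/3)$-accurate scheme are polynomials of degree at most $K$, then $\varepsilon\ge\frac12\log\frac N{K+1}$, whatever the number of kernels.

The proof is in Appendix F.

**Discussion.** By (a), no sharper analysis of $\xi_w$ can remove $\log(N/M)$ from (1). By (c), bounded error requires degree $\Omega(N)$, and Proposition 4.6 attains this order when $\Delta=\Omega(1/N)$. It is therefore the number of channels, and not the number of propagation steps, that becomes independent of $N$. The kernels (3) are random mixtures of bands, and we treat their energies as exact real numbers. We have not optimized the constants and make no empirical claim about imputation.

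## 6 Conclusion

We have determined, up to absolute constants, how well $M$ tight wavelet energies approximate graph spectral entropy on a $d$-dimensional feature space. Apart from the effect of repeated eigenvalues, an error of order $\log(N/M)$ is necessary only when $d$ is at least of order $M\log(N/M)$. Below that threshold, a random tight frame with a median readout achieves the optimal error $\Theta(\sqrt{d/M}+d/M)$.

# Technical Appendix

The appendix is arranged as follows.

- Appendix A lists the standard tools and our conventions.
- Appendices B, C and D prove Propositions 4.2, 4.3 and 4.4.
- Appendix E constructs the kernels of Proposition 4.6.
- Appendix F proves Proposition 5.1.
- Appendix G deduces Theorem 4.1 and Corollary 4.5.

## A Tools and Conventions

**(T1)** Take a class of sets of VC dimension at most $v$, where $v\ge1$, and $n$ i.i.d. samples. With probability at least $1-\delta$, every empirical frequency is within $C\sqrt{(v+\log(1/\delta))/n}$ of the corresponding probability (Talagrand 1994).

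**(T2)** Let $w$ range over a space of real functions of dimension at most $M$, and let $h$ be a fixed function. The sets $\{w+h>0\}$ form a class of VC dimension at most $M$, as do the sets $\{w+h\ge0\}$ (Wenocur and Dudley 1981). Such a class cuts out at most $(ek/M)^M$ subsets of any $k\ge M$ points (Sauer 1972).

**(T3)** Any $k\ge v$ real polynomials of degree at most two in $v$ variables have at most $(Ck/v)^v$ sign patterns in $\{-,0,+\}^k$ (Warren 1968; Pollack and Roy 1993).

**(T4)** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. If $X,X'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\Pr[X\in B,X'\in B]\le\gamma(B)^{2/(1+\rho)}$. This is hypercontractivity (Nelson 1973) applied to an indicator.

**(T5)** For probability vectors $p^{(j)}$ and mixing weights $a=(a_j)$,
$$0\le H\Big(\sum_ja_jp^{(j)}\Big)-\sum_ja_jH(p^{(j)})\le H(a).$$

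In the lower bounds we identify $x$ with $\hat x$. A frame is represented by the matrix $W_{mi}=\hat g_m(\lambda_i)^2$, so that $q=Wp$. Its row space $\mathcal W$ has dimension at most $M$ and contains the all-ones vector.

We also use the following consequence of Fubini's theorem. Suppose that one distribution on subspaces of dimension at most $d$ gives $\Pr_V[\operatorname{err}(V)\ge\eta]>\delta$ for every fixed pair $(W,\mathcal D)$. Then every $(d,\varepsilon,\delta)$-accurate scheme has $\varepsilon\ge\eta$.

## B Proof of Proposition 4.2

Put $n=M-1$ and $r_j(x)=\|f_j(L)x\|^2$. The $r_j$ are nonnegative quadratic forms with sum $\|x\|^2$. For a nonnegative vector $r$, write $\widetilde H(r)=\|r\|_1H(r/\|r\|_1)$, with $\widetilde H(0)=0$. Define
$$Z_m(x)=\sum_jS_{mj}r_j(x)-\widetilde H(r(x)).$$
By (2), for fixed $x$ the variables $Z_1(x),\dots,Z_n(x)$ are independent and distributed as $\|x\|^2S$. By (3) and (4), every unit vector $x$ satisfies
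$$\mathcal D(q(x))-\xi_w(x,f)=\operatorname{med}_mZ_m(x)-s_0.\tag{5}$$

**Part (a).** Consider the sets
$$\Big\{s\in\mathbb R^J:\sum_js_jr_j(x)\le t\Big\},\qquad (x,t)\in V\times\mathbb R.$$
Membership of a fixed $s$ is decided by the sign of a quadratic polynomial in at most $d+1$ variables. If $k\ge d+1$ points are shattered, (T3) gives $2^k\le(Ck/(d+1))^{d+1}$. The VC dimension is therefore $O(d)$.

Let $F$ be the distribution function of $S$. Apply (T1) to the rows of $(S_{mj})$. With probability at least $1-\delta$,
$$\Big|\frac1n\#\{m:Z_m(x)\le t\}-F(t)\Big|\le\eta:=C\sqrt{\frac{d+\log(1/\delta)}n}$$
for all unit $x\in V$ and all real $t$.

Let $c_*>0$ be the minimum density of $S$ on $[s_0-1,s_0+1]$, and put $u=2\eta/c_*$. The hypothesis on $M$ ensures $u\le1$. Hence
$$F(s_0-u)+\eta<\tfrac12<F(s_0+u)-\eta.$$
The median in (5) thus lies within $u$ of $s_0$ for all unit $x\in V$.

**Part (b).** We first show that $Z_m$ nearly satisfies the parallelogram law. We have
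$$r(x+y)+r(x-y)=2r(x)+2r(y)=:\bar r.$$
By (T5), both $\widetilde H(r(x+y))+\widetilde H(r(x-y))$ and $2\widetilde H(r(x))+2\widetilde H(r(y))$ lie in the interval $[\widetilde H(\bar r)-\|\bar r\|_1\log2,\ \widetilde H(\bar r)]$. The terms involving $S_{mj}$ cancel, so
$$|Z_m(x+y)+Z_m(x-y)-2Z_m(x)-2Z_m(y)|\le2(\|x\|^2+\|y\|^2).\tag{6}$$

Fix $\alpha$ with $2\alpha^{1/6}=e^{-10}$, and $\tau$ with $\Pr[|S|>\tau]\le\alpha$. Call an index $m$ *bad for $y$* if $|Z_m(y)|>\tau\|y\|^2$. Let $\mathcal B$ be the random set of $y\in V$ with at least $n/6$ bad indices. For each fixed $y$,
$$\Pr[y\in\mathcal B]\le2^n\alpha^{n/6}=e^{-10n}.$$
Let $\Gamma$ be the centered Gaussian measure on $V$ with covariance $I_V/n$. By Fubini's theorem and Markov's inequality, $\Gamma(\mathcal B)\le3e^{-10n}$ with probability at least $2/3$. Fix weights $S_{mj}$ for which this holds.

Let $x\in V$ be any unit vector, and draw $y\sim\Gamma$. The density of the law of $x\pm y$ with respect to $\Gamma$ has second moment $e^n$. By Cauchy–Schwarz, for each sign,
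$$\Pr_y[x\pm y\in\mathcal B]\le(3e^{-9n})^{1/2}<0.02.$$
Also $\Pr_y[y\in\mathcal B]<0.02$ and $\Pr_y[\|y\|^2>2d/n]\le1/2$. Consequently there is a $y$ with $\|y\|^2\le2d/n$ such that none of $x+y$, $x-y$, $y$ lies in $\mathcal B$.

More than $n/2$ indices are bad for none of these three vectors. For each such index, (6) gives
$$|Z_m(x)|\le(2\tau+1)(1+\|y\|^2)\le(2\tau+1)(1+2d/n).$$
The median obeys the same bound. Since $x$ was arbitrary, (5) completes the proof. ∎

## C Proof of Proposition 4.3

We show that the features on which a scheme fails have non-negligible Gaussian measure, and that a random subspace meets any such set. Take $C_0$ to be a large integer. We use only vectors supported on the first $n=C_0M$ Fourier coordinates, and restrict $W$ to those columns.

**Lemma C.1.** There are absolute constants $c_2,C_2,t_0>0$ such that, for every fixed $(W,\mathcal D)$ and $0<t\le t_0$, the set
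$$B_t=\{x\in\mathbb R^n\setminus\{0\}:|\mathcal D(q(x))-\xi_s(x)|\ge c_2t\}$$
satisfies $\gamma(B_t)\ge0.45\big(1-\sqrt{1-e^{-C_2t^2M}}\big)$.

*Proof.* Membership in $B_t$ depends only on $u=(x_i^2)_{i\le n}$. We say that $u$ *fails* if $x\in B_t$. Under $\gamma$, the $u_i$ are independent $\chi_1^2$ variables.

*Step 1: a decomposition.* Fix a smooth $h\ge0$ supported in $[-0.01,0.01]$ with $\int h^2=1$. For $\sigma=\pm1$, let $\psi_\sigma(z)=h(z-e^\sigma)^2$. The $\chi_1^2$ density is positive and continuous on $(0,\infty)$, so it dominates $\pi_0(\psi_1+\psi_{-1})/2$ for an absolute constant $\pi_0\in(0,1)$.

We may therefore generate $u$ as follows. Put each index in a set $I$ independently with probability $\pi_0$. For $i\in I$, draw a uniform sign $\sigma_i$ and then $u_i\sim\psi_{\sigma_i}$. Draw the other coordinates from the normalized remaining density.

Let $k=|I|$. If $C_0$ is large enough, the following hold together with probability at least $0.9$:

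1. $k\ge\pi_0n/2$ and $\sum_{i\notin I}u_i\le2n$;
2. $\sum_{i\in I}|\sigma_i-w_i|\ge k/4$ for every $w\in\mathcal W$.

The first follows from Chebyshev's inequality applied to $k$ and to $\sum_{i\le n}u_i$. For the second, give $w_i$ the sign $+1$ if $w_i>0$ and $-1$ otherwise. By (T2), at most $(ek/M)^M$ sign patterns occur on $I$. By Hoeffding's inequality, $\sigma$ disagrees with a given pattern in fewer than $k/4$ places with probability at most $e^{-k/8}$. The union bound is small because $k/M\ge\pi_0C_0/2$. Each disagreement contributes at least $1$ to the sum.

From now on, condition on $I$, $\sigma$ and $(u_i)_{i\notin I}$ satisfying 1 and 2.

*Step 2: a direction the frame cannot see.* By 2 and the duality of $\ell_1$ and $\ell_\infty$, there is a vector $v$ supported on $I$ with
$$Wv=0,\qquad\|v\|_\infty\le1,\qquad\sum_{i\in I}\sigma_iv_i\ge k/4.$$
In particular $\sum_iv_i=0$.

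Let $u$ be in the conditional support and let $0\le s\le t\le0.01$. For $i\in I$ we have $|u_i+sv_i-e^{\sigma_i}|\le0.02$, and hence $|\log(u_i+sv_i)-\sigma_i|\le1/8$. It follows that
$$\frac{d}{ds}\sum_{i\in I}(u_i+sv_i)\log(u_i+sv_i)=\sum_{i\in I}v_i\log(u_i+sv_i)\ge k/8.$$
Also $\|u+tv\|_1=\|u\|_1\le5n$. After normalization, $u$ and $u+tv$ therefore have the same wavelet energies, while their entropies differ by at least $tk/(40n)\ge t\pi_0/80$. With $c_2=\pi_0/160$, at least one of them fails.

*Step 3: overlap.* Let $\phi$ be the conditional density on $\mathbb R^I$. By Step 2, the conditional probability of failure is at least
$$\frac12\int\min\{\phi(u),\phi(u+tv)\}\,du\ge\frac12\big(1-\sqrt{1-A^2}\big),\qquad A=\int\sqrt{\phi(u)\phi(u+tv)}\,du.$$
The inequality is the usual Cauchy–Schwarz bound on total variation. Since $\phi$ is a product,
$$A=\prod_{i\in I}\Big(1-\tfrac12\|h-h(\cdot+tv_i)\|_2^2\Big)\ge\big(1-\tfrac12t^2\|h'\|_2^2\big)^n\ge e^{-C_2t^2M/2}$$
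for $t\le t_0$, with $t_0\le0.01$ small enough. Multiplying by $0.9$ removes the conditioning. ∎

**Lemma C.2.** Let $B\subseteq\mathbb R^n$ be Borel with $\gamma(B)\ge e^{-b}$, where $b\ge1$. If $d\ge5000b$, the span of $d$ independent standard Gaussian vectors meets $B$ with probability at least $1/2$.

*Proof.* Suppose first that $\beta=\gamma(B)\le1/e$. Choose $\theta\in(0,\pi/4]$ with $\tan^2\theta=1/\log(1/\beta)$. For a standard Gaussian vector $z$, define
$$B^\pm=\{y:y\cos\theta\pm z\sin\theta\in B\},\qquad B'=B^+\cup B^-.$$
Applying (T4) with $\rho=\cos2\theta$ gives
$$\mathbb E\gamma(B^+\cap B^-)\le\beta^{1+\tan^2\theta}=\beta/e.$$
Thus $\mathbb E\gamma(B')\ge(2-1/e)\beta\ge1.6\beta$. Applying (T4) with $\rho=\sin^2\theta$ gives
$$\mathbb E\gamma(B^\pm)^2\le\beta^{2/(1+\sin^2\theta)}\le\beta^{2-2\tan^2\theta}=e^2\beta^2.$$
Thus $\mathbb E\gamma(B')^2\le4e^2\beta^2$. Let $G$ be the event $\gamma(B')\ge1.2\beta$. Then
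$$0.4\beta\le\mathbb E[\gamma(B')\mathbf 1_G]\le2e\beta\sqrt{\Pr[G]},$$
so $\Pr[G]\ge1/200$.

Now reveal Gaussian vectors $z_1,z_2,\dots$ one at a time. While the current set has measure at most $1/e$, apply this operation to it with the new vector, and keep the result only if $G$ occurs. By induction, every $y$ in the set held after $j$ steps has the property that $\operatorname{span}(y,z_1,\dots,z_j)$ meets the original $B$.

At most $6b$ successful steps raise the measure above $1/e$. The expected number of steps needed is thus at most $1200b$, and $\lfloor4800b\rfloor$ steps suffice with probability at least $3/4$. In that case, one of three further Gaussian vectors lies in the current set with probability at least $1-(1-1/e)^3>2/3$. ∎

*Proof of Proposition 4.3.* Let $a$ be either $d$ or $\log(1/\delta)$. Put $t=c_3\sqrt{\min\{a,M\}/M}$, where $c_3\le t_0$ and $C_2c_3^2\le10^{-7}$. Then $C_2t^2M\le10^{-7}a$.

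If $a\le10^5$, Lemma C.1 gives $\gamma(B_t)\ge0.4>\delta$, and we let $V$ be the line through a Gaussian vector. If $a>10^5$, the lemma gives
$$\gamma(B_t)\ge0.2\,e^{-10^{-7}a}\ge e^{-a/5000}.$$
For $a=\log(1/\delta)$ this exceeds $\delta$, and we again use a Gaussian line. For $a=d$, we let $V$ be the span of $d$ Gaussian vectors. By Lemma C.2, it meets $B_t$ with probability at least $1/2>\delta$.

In each case the law of $V$ does not depend on $(W,\mathcal D)$, so $\varepsilon\ge c_2t$. Taking the larger of the two values of $a$ proves the claim. ∎

## D Proof of Proposition 4.4

Let $\ell=\lfloor\log_2(N/M)\rfloor$. Choose $M$ disjoint sets of $2^\ell$ coordinates, and halve each repeatedly to form a binary tree. We call the resulting sets *blocks*. A *random block* is obtained by choosing a tree, a level $j\in\{0,\dots,\ell\}$, and a block of size $2^j$ in that tree, each uniformly.

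Let $u_B$ be the uniform distribution on a block $B$. For $w\in\mathbb R^N$, define
$$R_w(B)=\langle w,u_B\rangle-\log|B|.$$
The next lemma shows that a linear function which rarely overestimates the entropy of a block must usually underestimate it by a large amount.

**Lemma D.1.** For every $w$, every $\tau\ge1$, and a random block $B$,
$$\Pr[R_w(B)\ge-\tau]\le6\tau\Big(\frac1\ell+\Pr[R_w(B)>0]\Big).$$

*Proof.* Let $R$ be the value of $R_w$ on a block, and $R',R''$ its values on the two halves. Then $(R'+R'')/2=R+\log2$. Let $\chi(z)=\max\{-\tau,\min\{z,0\}\}$. We claim that
$$\frac{\chi(R')+\chi(R'')}2\ge\chi(R)+\log2\cdot\mathbf 1_{R\ge-\tau}-2\tau\,\mathbf 1_{\max\{R',R''\}>0}.\tag{7}$$
If $\max\{R',R''\}>0$, the right side is at most $\log2-2\tau\le-\tau$, so (7) holds. If $R<-\tau$, the right side is again at most $-\tau$. In the remaining case, $\chi(R')\ge R'$, $\chi(R'')\ge R''$ and $\chi(R)=R$, which gives (7).

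Let $B^{(j)}$ be a uniform block of size $2^j$. Average (7) over the blocks of level $j$ and sum over $j=1,\dots,\ell$. The $\chi$ terms telescope to at most $\tau$, so
$$\log2\sum_{j=1}^\ell\Pr[R_w(B^{(j)})\ge-\tau]\le\tau+4\tau\sum_{j=0}^{\ell-1}\Pr[R_w(B^{(j)})>0].$$
Divide by $(\ell+1)\log2$ and add at most $1/(\ell+1)$ for level zero. Since $1+\tau/\log2\le6\tau$ and $4/\log2\le6$, the lemma follows. ∎

*Proof of Proposition 4.4.* Put $k=\lfloor d/2\rfloor$ and $\tau=\min\{\ell,k/M\}/1000$. For large $C_1$, we have $\tau\ge\omega/3000\ge4$.

*Step 1: the subspace.* Draw independent random blocks $A_1,\dots,A_k,B_1,\dots,B_k$, and let $V$ be the span of their indicator vectors. Then $\dim V\le d$.

Any two blocks are nested or disjoint, so $V$ is closed under coordinatewise products. It is therefore closed under coordinatewise application of polynomials that vanish at zero. By interpolation, it contains the coordinatewise square root of each of its nonnegative elements. Hence every mixture of the sampled distributions $u_{A_i},u_{B_i}$ equals $p(x)$ for some $x\in V$.

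*Step 2: two features with equal energies.* Fix $W$ and let $p=\frac1k\sum_iu_{A_i}$. Consider the linear program
$$\max_{w\in\mathcal W}\ \langle w,p\rangle\quad\text{subject to}\quad R_w(B)\le0\ \text{ for all $2k$ sampled blocks }B.\tag{8}$$
It is feasible at $w=0$, and the constraints for the $A_i$ bound its objective. Let $w^*$ be the optimizer of least Euclidean norm.

By duality, there are weights $a_B\ge0$ on the sampled blocks such that $p'=\sum_Ba_Bu_B$ satisfies
$$Wp'=Wp,\qquad\sum_Ba_B\log|B|=\langle w^*,p\rangle.$$
We take a basic dual solution, so at most $M$ weights are nonzero. They sum to one because $\mathcal W$ contains the all-ones vector. By (T5), $H(p')\le\log M+\langle w^*,p\rangle$.

Let $\pi_m$ be the fraction of the $A_i$ lying in tree $m$. The chain rule and concavity within each tree give $H(p)\ge H(\pi)+\frac1k\sum_i\log|A_i|$. Therefore
$$H(p)-H(p')\ge\frac1k\sum_i\big(-R_{w^*}(A_i)\big)-\big(\log M-H(\pi)\big).\tag{9}$$
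Every term of the sum is nonnegative.

*Step 3: $w^*$ rarely overestimates.* Let $\alpha$ be the probability, given the sample, that a fresh random block $B_{k+1}$ has $R_{w^*}(B_{k+1})>0$. We show that $\mathbb E\alpha\le2M/k$.

Add the constraint for $B_{k+1}$ to (8), and let $w^\circ$ be the least-norm optimizer of the enlarged program. A basic dual solution certifies its optimal value using at most $M$ block constraints. The point $w^\circ$ minimizes $\|w\|^2$ subject to the block constraints and to $\langle w,p\rangle$ being at least this value. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones in $\mathcal W$, this minimality is certified using at most $M$ further block constraints.

Deleting any constraint outside these $2M$ preserves both certificates and leaves $w^\circ$ unchanged. Thus there are at most $2M$ indices $i\le k+1$ for which the solution computed without $B_i$ violates the constraint for $B_i$. The $B_i$ are exchangeable given the $A_i$, so $\mathbb E\alpha\le2M/(k+1)$.

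*Step 4: conclusion.* For large $C_1$, each of the following has probability at least $0.9$:

1. $\alpha\le20M/k$;
2. $\log M-H(\pi)\le1$;
3. for every $w\in\mathcal W$, the fraction of the $A_i$ with $R_w(A_i)\ge-\tau$ is at most $\Pr_B[R_w(B)\ge-\tau]+1/4$.

The first follows from Step 3 and Markov's inequality. For the second, $0\le\log M-H(\pi)\le M\|\pi\|_2^2-1$, and the right side has mean $(M-1)/k$. The third follows from (T1) and (T2).

Suppose that all three hold. Lemma D.1 gives
$$\Pr_B[R_{w^*}(B)\ge-\tau]\le6\tau\big(1/\ell+20M/k\big)\le0.126.$$
At least half of the $A_i$ therefore have $R_{w^*}(A_i)<-\tau$. By (9), $H(p)-H(p')\ge\tau/2-1\ge\tau/4$.

With probability at least $0.7$, then, $V$ contains two features with identical wavelet energies whose spectral entropies differ by at least $\tau/4$. Any readout, even one depending on $V$, has $\operatorname{err}(V)\ge\tau/8\ge c\,\omega$. ∎

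## E Polynomial Kernel Construction

We prove Proposition 4.6. The Jackson kernel is
$$\kappa(t)=\Big|\sum_{k=0}^Ka_ke^{\mathrm ikt}\Big|^2,\qquad a_k=\sqrt{\frac2{K+2}}\,\sin\frac{\pi(k+1)}{K+2}.$$
It is a nonnegative trigonometric polynomial of degree $K$. Its mean over the circle is $\sum_ka_k^2=1$. The mean of $\kappa(t)\cos t$ is $\sum_{k<K}a_ka_{k+1}=\cos\frac\pi{K+2}$.

Let $t_j=2\pi j/J$ for $j=1,\dots,J$, where $J\ge K+2$. Averaging over any translate of this grid computes both means exactly. Let $\bar h$ be the mean of $-\kappa\log\kappa$. By uniform continuity, we may choose $J$, depending only on $K$, so that the average of $-\kappa\log\kappa$ over every translate of the grid is within $1/K$ of $\bar h$.

For $\lambda\in[0,2]$, put $\theta(\lambda)=\arccos\frac{1-\lambda}2\in[\pi/3,2\pi/3]$, and define
$$f_j(\lambda)^2=\frac{\kappa(t_j-\theta(\lambda))+\kappa(t_j+\theta(\lambda))}{2J},\qquad c_K=\log(2J)+\bar h.$$
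Each $f_j^2$ is an even trigonometric polynomial of degree at most $K$ in $\theta$, hence a polynomial of degree at most $K$ in $\lambda$. These polynomials are nonnegative on $[0,2]$ and sum to one.

Draw $I\sim p(x)$ and an independent uniform sign $s$, and set $\Theta=s\,\theta(\lambda_I)$. Given $(I,s)$, let $T=t_j$ with probability $\kappa(t_j-\Theta)/J$. Then
$$H(T)=\xi_w(x,f),\qquad H(I,s)=\xi_s(x)+\log2,\qquad|H(T\mid I,s)-\log J-\bar h|\le1/K.$$
The chain rule gives
$$|\xi_w(x,f)-c_K-\xi_s(x)|\le1/K+H(I,s\mid T).\tag{10}$$

Let $z\in[0,\pi]$ be the circular distance between $T$ and $\Theta$. We have $\mathbb E\cos z=\cos\frac\pi{K+2}$ and $1-\cos z\ge2z^2/\pi^2$. Hence
$$\mathbb Ez\le\frac{\pi^2}{2(K+2)}\le\frac5K.$$

Order the $2N$ labelled points $\pm\theta(\lambda_i)$ by their distance from $T$, breaking ties by a fixed rule. Let $\rho$ be the number of points preceding the one labelled $(I,s)$. The pair $(T,\rho)$ determines $(I,s)$. The geometric law maximizes entropy among laws on the nonnegative integers with a given mean, so
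$$H(I,s\mid T)\le H(\rho)\le\varphi(\mathbb E\rho).$$

Every point counted by $\rho$ lies within $2z$ of $\Theta$. Points of the same sign belonging to $\lambda$ and $\lambda'$ are at least $|\lambda-\lambda'|/2$ apart, because $\theta'\ge1/2$. Points of opposite signs are at least $2\pi/3>1$ apart. This gives two bounds.

- If $\Delta>0$, all points are $\Delta/2$-separated. Thus $\rho\le8z/\Delta$ and $\mathbb E\rho\le40/(K\Delta)$.
- In general, the counted points have eigenvalues within $4z$ of $\lambda_I$. Thus $\rho\le2\nu_K(8zK+1)$ and $\mathbb E\rho\le82\nu_K$.

The function $\varphi$ is increasing and satisfies $\varphi(u)\le1+\log(1+u)$, so $\varphi(82\nu_K)\le6+\log\nu_K$. Substituting into (10) finishes the proof. ∎

## F Proof of Proposition 5.1

We use one fact about frames of indicator kernels. If the cells of a partition of $[0,2]$ each contain at most $n$ eigenvalues, counted with multiplicity, the chain rule gives
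$$0\le\xi_s(x)-\xi_w(x,\hat g)\le\log n.\tag{11}$$
The readout $H(q)+\frac12\log n$ then has error at most $\frac12\log n$ on all of $\mathbb R^N$.

Let $p$ be the uniform distribution on the $N$ coordinates.

(a) The vector with $\hat x=\sqrt p$ has $\xi_s=\log N$, while $\xi_w\le\log M$.

(b) A vertex $p'$ of the polytope $\{p'\ge0:Wp'=Wp\}$ is a probability vector with at most $M$ nonzero entries. The features $\sqrt p$ and $\sqrt{p'}$ have the same energies, and their entropies differ by at least $\log(N/M)$. The readout errs by at least half of this on one of them. This applies to every realization of a random scheme, which gives the bound for $d=N$. The equality case follows from (11) with $n=N/M$.

(c) Repeat the vertex argument with the $(K+1)\times N$ matrix $(\lambda_i^k)_{0\le k\le K,\,i\le N}$ in place of $W$. The resulting $p'$ has at most $K+1$ nonzero entries. It does not depend on the frame, and it has the same energies as $p$ for every admissible frame. With probability at least $1/3$, the scheme is accurate on both $\sqrt p$ and $\sqrt{p'}$. Hence $2\varepsilon\ge\log(N/(K+1))$. ∎

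## G Proofs of Theorem 4.1 and Corollary 4.5

**Upper bounds.** Let $f$ consist of the indicators of a partition of $[0,2]$ into intervals shorter than the least gap between distinct eigenvalues. By (11), $|\xi_s-\xi_w(\cdot,f)|\le\log\mu$. Apply Proposition 4.2(a) with $\delta=1/3$ when $M/d$ exceeds a large constant, and Proposition 4.2(b) otherwise. This gives
$$\varepsilon^*\le\log\mu+C\big(\sqrt{d/M}+d/M\big).$$

Alternatively, split the distinct eigenvalues into $M$ groups, each with at most $\lceil N/M\rceil$ values. The centered readout following (11) gives
$$\varepsilon^*\le\tfrac12\log\big(\mu\lceil N/M\rceil\big)\le\log\mu+\log(N/M).$$
The better of the two schemes yields $\varepsilon^*\le C\Psi$.

Given any tight frame $\hat g$ with $M$ kernels, assign each distinct eigenvalue to one kernel that covers it. Each resulting cell contains at most $C_{\max}$ eigenvalues. Hence $\varepsilon^*\le\frac12\log C_{\max}\le\frac12e(\hat g,\lambda)$.

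**Lower bound.** In an eigenspace of dimension $\mu$, compare one basis vector with the sum of all $\mu$ basis vectors. They have the same normalized energies for every frame, and their entropies differ by $\log\mu$. As in Proposition 5.1(c), it follows that $\varepsilon^*\ge\frac12\log\mu$.

It remains to bound $\varepsilon^*$ below by a constant multiple of $\Psi-\log\mu$.

- If $d\le M$, this quantity is at most $2\sqrt{d/M}$, and Proposition 4.3 applies.
- If $d>M$, it is at most $2\omega$, where $\omega=\min\{d/M,\log(N/M)\}$. For $\omega\ge C_1$, Proposition 4.4 applies. For $\omega<C_1$, Proposition 4.3 gives $\varepsilon^*\ge c\ge c\,\omega/C_1$.

Averaging the two lower bounds gives $\varepsilon^*\ge c\Psi$, which proves Theorem 4.1. ∎

**Corollary 4.5.** When $\mu=1$, a frame of $N$ indicator kernels gives zero error. Proposition 4.2(a), applied to this frame, gives a $(d,\varepsilon,\delta)$-accurate scheme with $O((d+\log(1/\delta))/\varepsilon^2)$ kernels.

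Conversely, consider a $(d,\varepsilon,\delta)$-accurate scheme with $M$ kernels. Either $M>N/C_0$, or Proposition 4.3 applies. In the latter case, if $\varepsilon$ is smaller than the constant in that proposition, then $M\ge c\,(d+\log(1/\delta))/\varepsilon^2$. ∎
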